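# The Signorini problem with Coulomb friction can have no solution: a counterexample with bounded measurable elastic moduli

Claude

*Autonomous unpublished manuscript*

**Key words** contact mechanics, Coulomb friction, Signorini problem, quasi-variational inequality, non-existence, linear elasticity

**MSC (2020)** 74M10, 74M15, 74G22, 49J40

In finite dimension, the incremental Coulomb friction problem with a positive definite matrix is solvable under a simple kinematic criterion, whatever the friction coefficient. We show that this fails for an elastic continuum. For every friction coefficient $\mu>0$, we construct a three-dimensional linearly elastic body, clamped on part of its boundary, whose static Signorini problem with Coulomb friction has no weak solution. The loads are smooth, and the gap is positive, bounded and of class $H^{1/2}$. The elasticity tensor is bounded and uniformly positive definite, but it is anisotropic and discontinuous, with bounds depending on $\mu$. The contact zone is a countable union of discs in a plane face. Every nodal discretization of the example is solvable.

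## 1 Introduction and motivation

An implicit time step for a mechanical system with unilateral contact and dry friction leads to the so-called incremental problem. Acary, Cadoux, Lemaréchal and Malick [ACLM11] write its discrete version as
$$Mv+f=H^\top r,\qquad u=Hv+w,\qquad (u^i,r^i)\ \text{satisfies Coulomb's law},\quad i=1,\dots,n, \tag{1.1}$$
with $M$ symmetric positive definite. Combining convex optimization with Brouwer's theorem, they prove that (1.1) is solvable when some $Hv+w$ is interior to the dual of the product of friction cones. For deformable bodies this criterion is normally automatic, and non-existence appears to be a peculiarity of rigid mechanisms such as Painlevé's. We ask whether this is still so before discretization in space.

**Existence for continuous media.** The problem was formulated by Duvaut and Lions [DL72]. Existence is known for small friction and sufficiently regular data [NJH80, Jar83, EJ98, EJK05]. In two dimensions, with Lipschitz moduli, Ballard and Iurlano [BI23] removed the smallness assumption for isotropic bodies and obtained an explicit threshold for anisotropic ones; see also the account in [BI25]. Finite element approximations need no restriction on friction [Has83, ACLM11].

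**Negative results.** Solutions need not be unique [Hil03]. Non-existence is known for rigid mechanisms, for rate problems, and for steady sliding of an anisotropic half-plane [BI23]. In the last problem the direction of sliding is prescribed, so that sticking is excluded. To our knowledge, no example of non-existence was available for the coercive problem of Duvaut and Lions, in which take-off, sticking and sliding are all allowed.

**Results and organization.** We give such an example (Theorem 5.3), for any constant $\mu>0$ and with smooth loads. Its moduli are bounded and uniformly positive definite but discontinuous, and its contact zone has countably many components. Thus coercivity and the kinematic criterion do not imply existence in infinite dimension. The result does not decide the case of smooth moduli or of a regular contact zone.

Section 2 states the problem and explains the obstruction. Section 3 builds an elastic element, part of which stays exactly motionless under a certain point load. Section 4 chains such elements into a frictional amplifier with an exact threshold. Section 5 assembles the counterexample, and §6 discusses the assumptions.

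Several ingredients come from elsewhere. Defining moduli from a prescribed solution goes back to [DG68, Sou84]. Solutions that die out through increasing frequencies are due to [Pli63, Mil74]; see also [IVV02]. Linkages with prescribed response appear in [CS03, GMO11]. Our contacts are distributed with the critical scaling of [CM82], and the final change of variables is Lodge's [Lod55].

## 2 The continuous friction problem

### 2.1 The model

Let $\Pi=\{x_3>0\}$. For $p\in\partial\Pi$, we write $B(p,s)$ for the half-ball $\{x\in\Pi:|x-p|<s\}$. Vectors are split into $v_N=v_3$ and $v_T=(v_1,v_2)$, and $e(v)$ is the symmetric gradient. A *tensor* is a measurable field of symmetric operators on symmetric matrices, bounded and uniformly positive definite.

The body $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain that coincides with $\Pi$ near the origin. It is clamped on a nonempty relatively open set $\Gamma_D\subset\partial\Omega$ away from the origin. Set
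$$V=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_D\},\qquad a(u,v)=\int_\Omega Ae(u):e(v).$$
The contact zone $\Gamma_C$ is a relatively open subset of $\partial\Pi$ close to the origin. Given a gap $g\in H^1(\Omega)$ and a load $f\in V'$, let
$$\mathcal K=\{v\in V:v_N+g\ge0\text{ a.e. on }\Gamma_C\}.$$
The problem is to find $u\in\mathcal K$ whose reaction $r=a(u,\cdot)-f$ satisfies
$$r(v-u)+\mu\,r_N\big(|v_T|-|u_T|\big)\ge0\quad\text{for all }v\in\mathcal K, \tag{2.1}$$
where $r_N(\varphi)=r(\varphi e_3)$.

We use quasi-continuous representatives of traces. A nonnegative element of $H^{-1/2}$ is a measure of finite energy. It does not charge sets of zero capacity, and it acts on these representatives by integration [AH96].

**Lemma 2.1 (Pointwise form)** *If $u$ solves (2.1), then $r$ is a finite measure of finite energy carried by $\overline{\Gamma_C}$. With $d=u+ge_3$, we have*
$$\begin{gathered}r_N\ge0,\qquad d_N\ge0\ \text{a.e. on }\Gamma_C,\qquad d_N=0\ \ r_N\text{-a.e.},\\ r_T=-\mu\xi\,r_N\quad\text{with}\quad|\xi|\le1,\quad \xi\cdot d_T=|d_T|\ \ r_N\text{-a.e.}\end{gathered} \tag{2.2}$$

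*Proof.* Taking $v=u+\varphi e_3$ with $\varphi\ge0$ on $\Gamma_C$ shows that $r_N$ is a nonnegative measure on $\overline{\Gamma_C}$. The choices $\varphi=\pm|d_N|$, cut off away from $\overline{\Gamma_C}$, are also admissible and give $r_N(|d_N|)=0$. Tangential variations give $|r_T(\varphi)|\le\mu r_N(|\varphi|)$. Finally, $v_T=0$ and $v_T=2u_T$ give $r_T(u_T)=-\mu r_N(|u_T|)$. ∎

### 2.2 A caricature of the obstruction

Let $0<\theta_1<\theta_2<\cdots$ tend to $1$, and consider the conditions
$$0\le r_k\ \perp\ \sum_l r_l-\theta_k\ge0,\qquad k\ge1.$$
Each finite truncation is solved by loading its last contact. The infinite system has no solution: feasibility forces $\sum_l r_l\ge1$, and then every $r_k$ vanishes. The logic resembles that of Yablo's paradox [Yab93].

Ordinary obstacles of heights $\theta_k$ do not reproduce this in an elastic body, because the set on which they accumulate takes over the load. We need a device in which a tiny obstacle of height $\theta_k$ switches on a much larger force, at a place where the obstacle is far lower. Friction supplies the energy for this. The difficulty is that the large force must not lift the body off the tiny obstacle. The next section removes this feedback.

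## 3 An element with a motionless pocket

### 3.1 Notation and tools

Let $A_\nu e=e+\frac{\nu}{1-2\nu}(\operatorname{tr}e)\,\mathrm{Id}$ for $0\le\nu<1/2$, and let $I=A_0$. An *$A$-solution* is a weak solution of $\operatorname{div}Ae(v)=0$ with zero traction on $\partial\Pi$. We use three standard facts.

- The Korn–Sobolev inequality $\|v\|_{L^6}+\|\nabla v\|_{L^2}\le C\|e(v)\|_{L^2}$ holds in $V$ and in the energy space of $\Pi$. It is scale invariant.
- For a constant isotropic tensor, solutions are smooth up to $\partial\Pi$, with the usual local estimates.
- The Green matrix $G_\nu(x,y)$ of $A_\nu$ in $\Pi$ is homogeneous of degree $-1$, and smooth off the diagonal up to the boundary [Min36].

For $x,y\in\partial\Pi$, the Boussinesq–Cerruti formulas [Joh85] give a constant $c_\nu>0$ and a universal $C$ such that
$$\Big|(G_\nu F)_N-\frac{c_\nu F_N}{|x-y|}\Big|\le\beta\frac{c_\nu|F_T|}{|x-y|},\qquad |G_\nu|\le\frac{Cc_\nu}{|x-y|},\qquad\beta=\frac{1-2\nu}{2-2\nu}. \tag{3.1}$$
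Put $v_k=G_0(\cdot,0)e_k$. By Boussinesq's formulas, $e(v_3)$ vanishes nowhere in $\overline\Pi\setminus\{0\}$: the vertical stress is nonzero in $\Pi$, and the radial stress is nonzero on $\partial\Pi$.

Suppose that $A'$ differs from $A$ on a bounded set, near which $h$ is an $A$-solution. The *correction* of $h$ is the finite-energy field $w$ with
$$\int A'e(w):e(\varphi)=-\int(A'-A)e(h):e(\varphi)\quad\text{for all }\varphi.$$
When $A=I$ in $\Pi$, we write $w=\mathcal Sh$ and $\Lambda_xh=(h+\mathcal Sh)(x)$.

**Lemma 3.1 (Small modifications)** *Let $h$ be an $A$-solution in $B(p,2s)$. Suppose that $A'=A$ outside $B(p,s)$ and that $A'$ is constant and isotropic on $B(x,\theta s)\subset B(p,s)$. Then*
$$|(h+w)(x)-h(p)|\le Cs\sup_{B(p,2s)}|\nabla h|,$$
*where $C$ depends only on $\theta$, the bounds of the tensors and the Korn–Sobolev constant.*

*Proof.* The energy estimate gives $\|w\|_{L^6}\le Cs^{3/2}\sup|\nabla h|$. Apply the local estimate to the solution $h+w-h(p)$ in $B(x,\theta s)$. ∎

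A *pair* $(v,\sigma)$ consists of a displacement and a symmetric divergence-free stress with zero traction on $\partial\Pi$. It is *elastic* if $\sigma=Ae(v)$ for some tensor $A$. With $e=e(v)$, a sufficient condition is that, for some $\gamma>0$,
$$\sigma:e\ge \gamma\,(|\sigma|^2+|e|^2)\quad\text{a.e.} \tag{3.2}$$
Indeed, take $A=I-\frac{e\otimes e}{|e|^2}+\frac{\sigma\otimes\sigma}{\sigma:e}$ where $e\neq0$, and $A=I$ elsewhere. If $|\sigma-e|\le\delta|e|$ with $\delta$ small, then $|A-I|\le C\delta$.

**Lemma 3.2 (Gluing)** *Let $(v,\sigma)$ and $(v',\sigma')$ be pairs in $B(0,3)$, both with tensor $I$ on $\{|x|>1/2\}$. Let $\delta$ be the $H^1$ norm of $v'-v$ on that set, and assume $|e(v)|\ge \gamma>0$ on $Z=\{1\le|x|\le2\}$. If $\delta/\gamma$ is small, there is a pair equal to $(v',\sigma')$ for $|x|<1$ and to $(v,\sigma)$ for $|x|>2$, which is elastic on $Z$ with $|A-I|\le C\delta/\gamma$.*

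*Proof.* All derivatives of $w=v'-v$ are $O(\delta)$ on $Z$. Let $\chi$ be smooth, equal to $1$ for $|x|<4/3$ and to $0$ for $|x|>5/3$. Equilibrium gives
$$\int\chi(\sigma'-\sigma):e(\varphi)=-\int\varphi\cdot e(w)\nabla\chi .$$
In particular the force $e(w)\nabla\chi$ does no work on rigid motions. Solve the traction-free problem for $I$ with this force, in a smooth connected subdomain of $Z$ containing $\Pi\cap\{5/4<|x|<7/4\}$. By Schauder's estimates, the resulting stress $\tau$ is $O(\delta)$ in $L^\infty$. Extend it by zero and take $(v+\chi w,\ \sigma+\chi(\sigma'-\sigma)+\tau)$. ∎

### 3.2 Fields that vanish on an open set

**Lemma 3.3 (Plane pocket)** *There is a pair $(v,\sigma)$ in $\mathbb R^2$ satisfying (3.2), which vanishes near $0$ and is a nonzero uniform pure shear for $|x|\ge1$. Moreover $|v|\le C|\sigma|$ for $|x|\le1$.*

*Proof.* Use polar coordinates $(\varrho,\theta)$ and $t=\log\varrho$. A *mode* of frequency $k\ge2$ and exponent $p>0$ has Airy function $\varrho^{p+1}\cos k\theta$ and displacement $\varrho^p(U\cos k\theta\,e_\varrho+V\sin k\theta\,e_\theta)$. Up to the factor $\varrho^{p-1}$,
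$$\begin{aligned}(\sigma_{\varrho\varrho},\sigma_{\theta\theta},\sigma_{\varrho\theta})&=\big((p+1-k^2)\cos k\theta,\ p(p+1)\cos k\theta,\ pk\sin k\theta\big),\\ (e_{\varrho\varrho},e_{\theta\theta},2e_{\varrho\theta})&=\big(pU\cos k\theta,\ (U+kV)\cos k\theta,\ ((p-1)V-kU)\sin k\theta\big).\end{aligned}$$
Hence $\sigma:e>0$ everywhere exactly when
$$(2p+2-k^2)U+k(p+1)V>0,\qquad (p-1)V-kU>0. \tag{3.3}$$
These two linear forms have determinant $2(p^2+k^2-1)>0$. The admissible triples $(p,U,V)$ thus form an open set with nonempty convex fibres over $p>0$, and this set is connected. The same is true of the normalized triples $(\hat p,\hat U,\hat V)=(p,U,V)/k$ at $1/k=0$, where both conditions become $\hat p\hat V>\hat U$.

Consider the reference material $e_{\varrho\varrho}=\sigma_{\varrho\varrho}$, $e_{\theta\theta}=\sigma_{\theta\theta}$, $2e_{\varrho\theta}=9\sigma_{\varrho\theta}$. Eliminating $U$ and $V$ shows that its modes are given by
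$$p^4-(2+9k^2)p^2+(k^2-1)^2=0.$$
There is a *fast* mode with $2k<p<4k$ and a *slow* mode with $k/6<p<k/2$. Both are admissible. Moving inward, we alternate two operations.

(a) *From slow to fast at frequency $k$.* Join the two triples by an admissible path, parametrized by $kt/N$ and constant near its ends. Replace $\varrho^p$ by $\exp\int p\,dt$ in the Airy function and in the displacement. The formulas above then hold with relative error $O(1/N)$. By compactness of the range $1/k\in[0,1/2]$, finitely many normalized paths suffice, up to short end segments. So (3.2) holds uniformly in $k$ for $N$ large. The operation takes a $t$-interval of length $N/k$, and divides the amplitude by a factor that grows exponentially with $N$.

(b) *From fast at frequency $k$ to slow at frequency $2k$.* Switch on the second mode by a cut-off of its Airy function and displacement, over a $t$-interval of length $1/k$. Give it a small fixed relative amplitude there, so that (3.2) persists. Further inward its relative amplitude grows at least like $e^{k|\Delta t|}$. After a length $C/k$, we can therefore switch off the first mode in the same way.

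Between the two cut-offs, the sum obeys the reference law, so (3.2) holds. Its stress does not vanish, for two reasons. The ratio of the coefficients of $\sigma_{\varrho\varrho}$ and $\sigma_{\theta\theta}$ exceeds $-1/4$ for the first mode and is below $-2$ for the second. Also, $\cos k\theta$ and $\cos2k\theta$ have no common zero. By compactness, $\varrho|\sigma|$ is comparable to $k^2$ times the amplitude, whereas $|v|$ is at most $Ck$ times the amplitude.

Start from pure shear, which is the mode $k=2$, $(p,U,V)=(1,-2,2)$, and deform it into the fast mode as in (a). Then alternate (b) and (a). The lengths are summable, so the layers accumulate on a circle of positive radius. For $N$ large, each cycle divides the amplitude by at least $100$. Consequently the Airy function extends by zero as a $C^2$ function, and $v$ extends by zero as a $C^1$ field. ∎

**Lemma 3.4 (Pocket at the boundary)** *Let $P$ be a matrix whose symmetric part $\Sigma$ satisfies $\Sigma\ne0$ and $\Sigma e_3=0$. There is an elastic pair in $\Pi$, equal to $(Px,\Sigma)$ for $|x|>1/2$, which vanishes on a half-ball.*

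*Proof.* The couples $(P',\Sigma')$ with $\Sigma'$ symmetric, $\Sigma'e_3=0$ and $\Sigma':P'>0$ form a connected set. Follow a path in this set, parametrized by $N^{-1}\log|x|$. Take $v=P'x$, and derive $\sigma$ from the quadratic Airy function of $\Sigma'$ in $(x_1,x_2)$, with $\sigma e_3=0$. This is a pair, and $(\nabla v,\sigma)=(P',\Sigma')+O(1/N)$. For $N$ large we thus reach, while keeping (3.2), the state $v=x_1e_1$, $\sigma=e_1\otimes e_1$ in a small half-ball. Rescale this half-ball to $B(0,3)$.

Let $\varrho$ now be the distance to the $x_1$-axis. A plane pair $(v,\tilde\sigma)$ in the variables $(x_1,\varrho)$ defines an axisymmetric pair in $\Pi$, with meridian stress $\tilde\sigma/\varrho$ and no other stress component. The traction on $\partial\Pi$ vanishes because $\partial\Pi$ consists of meridian half-planes. The only additional strain is the hoop strain $v_\varrho/\varrho$.

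Our state corresponds to the Airy function $\varrho^3/6$. In a small disc around $(x_1,\varrho)=(0,1)$, cut off its cubic Taylor term. The plane state is then uniform near this point, and $v$ vanishes at the point. Deform it slowly into pure shear as above, and insert a rescaled copy of Lemma 3.3. The bound $|v|\le C|\tilde\sigma|$ controls the hoop strain, so (3.2) holds in $\Pi$. The pair vanishes on half of a solid torus, which contains a half-ball around $(0,1,0)$. ∎

### 3.3 Prescribing the response at one point

**Lemma 3.5 (Levers)** *Let $\mathcal H$ be a finite-dimensional space of $I$-solutions in $B_0=B(e_1,1/8)$ containing no nonzero rigid motion. Every linear map $\Lambda^0:\mathcal H\to\mathbb R^3$ has a bounded extension to all $I$-solutions in $H^1(B_0)$ with the following property.*

*For each $\eta>0$, there are a set $N\subset B(e_1,1/16)$ containing a half-ball around $e_1$, and a number $M_0$, such that*
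$$\|\nabla\mathcal Sh\|_{L^2}+|\Lambda_{e_1}h-\Lambda^0h|\le\eta\|h\|_{H^1(B_0)}$$
*whenever the tensor is $MI$ on $N$ and $I$ elsewhere, with $M\in[M_0,2M_0]$.*

*Proof.* *The linkage.* Take a polygon $q_0=e_1,q_1,\dots,q_l$ in $B(e_1,1/20)$, with unit directions $\tau_i$ from $q_{i-1}$ to $q_i$. A field whose elongations all vanish is rigid. We may therefore assume that the functionals $\tau_i\cdot(h(q_i)-h(q_{i-1}))$, $i\ge2$, span $\mathcal H^*$. There are then numbers $t_i$, with $t_1=1$ and $t_{l+1}=0$, such that
$$\tau_1\cdot\Lambda^0h=\sum_{i=1}^lF_i\cdot h(q_i)\quad\text{on }\mathcal H,\qquad F_i=t_i\tau_i-t_{i+1}\tau_{i+1}.$$
Take three such polygons in general position, with independent first directions. The three identities define the extension of $\Lambda^0$.

Perturb $t_2,\dots,t_l$ so that none is zero. Join each $q_i$, $i\ge1$, to a nearby *anchor* $p_i$ by a bar parallel to $F_i$, without creating intersections. Give each anchor the displacement $h(p_i)$. The nodal displacements $U_i$ stretch no bar exactly when
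$$\tau_i\cdot(U_i-U_{i-1})=0,\qquad F_i\cdot(U_i-h(p_i))=0. \tag{3.4}$$
These equations can be solved backwards from $i=l$, and they imply $\tau_1\cdot U_0=\sum F_i\cdot h(p_i)$. The three polygons thus determine $U_0$. If the perturbations are small, then $|U_0-\Lambda^0h|\le\eta\|h\|/2$.

*The inclusion.* Normalize $\|h\|=1$. Let $N$ consist of the $t$-neighbourhood of the bars in $\Pi$, the balls of radius $s$ around the anchors, and $B(e_1,s^2)$. Let $M_0=t^{-3}$. The field $\mathcal Sh$ minimizes
$$\int_\Pi|e(w)|^2+(M-1)\int_N|e(h+w)|^2.$$

On a bar with direction $\tau$, use the axial coordinate $x$ and the transverse position $y$. Interpolate a solution of (3.4) by a smooth function $\phi(x)$, constant near the ends, with $\phi'\cdot\tau=0$. The field $Y=\phi(x)-(\phi'(x)\cdot y)\tau$ has strain $O(|y|)$, and these fields fit together at the nodes. Test with $w=\chi(Y-h)$, where $\chi=1$ on $N$ and the cut-off is logarithmic around the bars. The minimum is at most $C(s^2+|\log t|^{-1}+t)$, hence at most $Cs^2$ for $t$ small.

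Put $u=h+\mathcal Sh$. Then $\|e(u)\|_{L^2(N)}\le Ct^{3/2}$. Along each bar, the axial component of the average of $u$ over balls of radius $t$ varies by at most $Ct^{-1}\|e(u)\|_{L^2(N)}=O(t^{1/2})$. As $t\to0$, the field $u$ becomes rigid on each anchor ball and on $B(e_1,s^2)$, locally uniformly by regularity. By Sobolev's inequality, its average on an anchor ball is $h(p_i)+O(s^{1/2})$.

So the nodal averages satisfy (3.4) approximately, and $u(e_1)=U_0+O(s^{1/2})+o(1)$ as $t\to0$, uniformly in $h$. Choose $s$ and then $t$. ∎

We apply the lemma to $\mathcal H=\operatorname{span}(v_1,v_2,v_3)\oplus\mathcal H_2$, where $\mathcal H_2$ is spanned by the dipoles $\partial_{y_l}G_0(\cdot,y)e_k|_{y=0}$. The sum is direct by homogeneity. Fix once and for all an extension of
$$\Lambda^0v_1=e_3-e_1,\qquad\Lambda^0v_2=\Lambda^0v_3=0,\qquad\Lambda^0\mathcal H_2=0. \tag{3.5}$$
Let $D=B(e_1,1/2)$ and $D^+=B(e_1,3/4)$. Operator norms below refer to $H^1(D^+)$.

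**Proposition 3.6 (The element)** *For each $\eta>0$, there are a tensor equal to $I$ outside $D$, and a half-ball in $D$ with centre $x_*$, called the pocket, on which the tensor is also $I$, such that:*

*(i) $\mathcal Sv_3=0$ outside $D$, and $v_3+\mathcal Sv_3=0$ in the pocket;*

*(ii) $\|\Lambda_{x_*}-\Lambda^0\|\le\eta$.*

*Proof.* Apply Lemma 3.5 with a tolerance $\eta_1\ll\eta$, and let $v=v_3+\mathcal Sv_3$. For fixed $N$, the matrix $e(v)(e_1)$ is analytic in $M>0$ and nonzero at $M=1$. Choose $M\in[M_0,2M_0]$ for which it is nonzero.

We have $v(e_1)=O(\eta_1)$. By Lemma 3.2 on the shell $1/8<|x-e_1|<1/4$, we can glue $v-v(e_1)$ inside to $v_3$ outside. This changes the tensor by $O(\eta_1)$ on the shell. For any $h$, the change amounts to adding to $h$ an $I$-solution in $B_0$ of norm $O(\eta_1\|h\|)$. Hence $\Lambda_{e_1}=\Lambda^0+O(\eta_1)$ still holds.

The new field $v$ vanishes at $e_1$, so $s^{-1}v(e_1+sx)=Px+O(s)$ with $P$ as in Lemma 3.4. At scale $s$, and with stresses divided by $M$, glue it to the pair of that lemma. Choose the tensor $I$ in the pocket. This gives (i). The bounds of the resulting tensor do not depend on $s$, so Lemma 3.1 gives (ii) for $s$ small. ∎

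Property (i) survives any further change of the tensor inside the pocket.

## 4 A frictional amplifier

### 4.1 Pads and chains

**Lemma 4.1 (Pad)** *There is a universal $\kappa>0$ with the following property. As $\rho\to0$, one can make the pad $B(x_*,\rho)$ rigid, and change the tensor by $o(1)$ in the rest of the pocket, so that the compliance matrix $W$ at $x_*$ satisfies*
$$W_{NT}=0,\qquad c:=W_{NN}\to\infty,\qquad W_{TT}/c\to\kappa\,\mathrm{Id}.$$
*The operator $\Lambda_{x_*}$ changes by $o(1)$.*

*Proof.* Consider $\Pi$ with a rigid unit half-ball and tensor $I+B$, where $B$ is supported in a fixed ball outside the pad. Let $W^0(B)$ be the compliance at the origin. By axial symmetry, $W^0(0)$ is a positive multiple of $\operatorname{diag}(\kappa,\kappa,1)$.

The derivative of $W^0_{3l}$ at $B=0$ is $-\int Be(z_3):e(z_l)$, where $z_l$ is the response to the force $e_l$. For $l=1,2$, this derivative maps onto $\mathbb R^2$. Otherwise, by analyticity, either $z_3$ or a nontrivial combination of $z_1,z_2$ would be rigid, although it carries a nonzero force. Restrict $B$ to a plane on which the derivative is invertible.

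Insert this structure at scale $\rho$. After rescaling, the tensors agree with the model on half-balls exhausting $\Pi$, with uniform bounds. Thus $\rho W\to W^0(B)$, uniformly for small $B$. A degree argument gives $B_\rho\to0$ with $W_{NT}=0$.

Finally, a smooth field can be made constant on the modified region at an energy cost $O(\rho^3)$. As in Lemma 3.1, $\Lambda_{x_*}$ therefore changes by $O(\rho)$. ∎

We now fix the constants. Put $c_0=\min(1/4,1/(8\kappa))$ and $\Gamma=8/c_0$. The numbers $\varepsilon,\eta,1/\lambda,\rho$ are chosen in this order, each sufficiently small given the previous ones. The element is fixed immediately after $\eta$. In particular $1/c\le\varepsilon$. Then set
$$\mu=\Gamma\lambda c,$$
and choose $\nu$ such that $\mu\beta\le1/2$.

Replace the rigid pad by the material $MA_\nu$. Let $P\subset\partial\Pi$ be the closed disc of radius $\rho'\ll\rho$ around $x_*$. If $\rho'$ is small and then $M$ is large, the Green matrix $G_*$ of the element satisfies
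$$\|\Lambda_x-\Lambda^0\|\le2\eta,\qquad|G_*(x,y)-M^{-1}G_\nu(x,y)-W|\le\lambda^{-2}\qquad(x,y\in P). \tag{4.1}$$
To see this, subtract from $G_*(\cdot,y)F$ the field $M^{-1}G_\nu(\cdot,y)F$, cut off inside the pad. The remainder is the response to a smooth load, independent of $M$ and statically equivalent to $F$ at $y$. As $M\to\infty$, it converges to the response with a rigid pad, in energy and hence uniformly on $P$. The same holds for $h+\mathcal Sh$. The convergence is uniform in $y$ and $h$ by compactness.

The *chain of length $n$* is $\Pi$ with a rescaled copy of the element in each $\lambda^jD$, $1\le j\le n$, and with tensor $I$ elsewhere. Its *patches* are $P_j=\lambda^jP$. The bounds of its tensor do not depend on $n$.

**Lemma 4.2 (Green matrix of a chain)** *Let $\mathcal G=(e_3-e_1)\otimes e_1$ and $\eta'=C_0\eta+C/\lambda$. Here $C_0$ is universal, while $C$ and the implied constants may depend on the element but not on $\lambda$, the pad or $n$. For $x\in P_j$ and $y\in P_i$:*

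*(i) if $i=j$, then $G(x,y)=M^{-1}G_\nu(x,y)+\lambda^{-j}(W+O(\lambda^{-1}))$, with $O(\lambda^{-2})$ in the normal row;*

*(ii) if $i<j$, then $|\lambda^{j}G(x,y)-\mathcal G|\le\eta'$, and $G(y,x)=G(x,y)^\top$;*

*(iii) if $i>j$, the normal row of $\lambda^iG(x,y)$ is bounded by $(C/\lambda)^{i-j}$, and by $\eta'/\lambda$ when $i=j+1$.*

*Proof.* For one element, $\mathcal Sh$ minimizes
$$\int_DAe(h+w):e(h+w)-2\int_De(h):e(w)+\int_{\Pi\setminus D}|e(w)|^2.$$
Testing with a field that makes $h+w$ constant on $D$ gives $\|\nabla\mathcal Sh\|_{L^2}\le C\|\nabla h\|_{L^2(D^+)}$. The constant involves only the lower bound of $A$. The forces generating $\mathcal Sh$ lie in $\overline D$ and have zero resultant. Hence, for $|z|\le1/8$ or $|z|\ge2$,
$$|\mathcal Sh(z)|+(1+|z|)|\nabla\mathcal Sh(z)|\le C(1+|z|)^{-2}\sup_{D^+}|\nabla h|. \tag{4.2}$$

Rescale and renumber so that a unit force $F$ acts at $y\in P_0=P$. By reciprocity, the primary field $p=G_*(\cdot,y)F$ satisfies
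$$p(z)\cdot F'=F\cdot\Lambda_y\big(G_0(\cdot,z)F'\big).$$
For small $z$, (3.5) gives $p(z)=\mathcal G^\top F+O(|z|)$, up to a constant vector of size at most $C_0\eta$. For large $z$, we have $p(z)=O(|z|^{-1})$. When $F=e_3$, Taylor's formula gives more precisely
$$p=v_3+p_2+O(|z|^{-3}),\qquad p_2\in\mathcal H_2,\quad\|p_2\|\le C_0, \tag{4.3}$$
because $\Lambda_y$ preserves constants and $\|\Lambda_y\|\le\|\Lambda^0\|+1$. These expansions may be differentiated.

The total field is $p$ plus the corrections produced by the elements. Let $h_l$ be the total field minus the correction of element $l$, and also minus $p$ if $l=0$. Thus element $l$ corrects $h_l$. Let $\gamma_l=\lambda^l\sup_{\lambda^lD^+}|\nabla h_l|$. By (4.2),
$$\gamma_l\le C\lambda^{-|l|}\mathbf 1_{l\ne0}+C\sum_{l'\ne l}\lambda^{-|l-l'|}\gamma_{l'}.$$
So $\sum\gamma_l=O(1/\lambda)$. With (4.1) and the symmetry of $G$, this proves (ii) and the first part of (i).

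Now let $F=e_3$. By Proposition 3.6(i), an element with $l>0$ sends out nothing in response to $v_3$, and its patch does not move. For $l>0$ we may therefore replace $h_l$ by $h_l-v_3$. With $q(l)=\lambda^{-2l}$ for $l>0$ and $q(l)=\lambda^{l}$ for $l<0$, we obtain
$$\gamma_l\le Cq(l)\mathbf 1_{l\ne0}+C\sum_{l'\ne l}q(l-l')\gamma_{l'}.$$
Note that $\lambda^{l/2}q(l)=\lambda^{-3|l|/2}$. Taking the maximum of $\lambda^{l/2}\gamma_l(8C\lambda^{-3/2})^{-|l|}$ gives, with a new constant, $\gamma_l\le C^{|l|}q(l)$ for $l\ne0$. It follows that $\gamma_0=O(\lambda^{-3})$.

By (4.2), $h_0=O(\lambda^{-2})$ on $D^+$, which completes (i). For $l>0$, the modified field $h_l$ is bounded by $(C/\lambda^2)^l$ on $\lambda^lD^+$. For $l=1$ it equals $p_2+O(\lambda^{-3})$, and $\Lambda^0p_2=0$. By symmetry, this proves (iii). ∎

We shall use the chain inside a *host*. By this we mean a body that coincides with the chain in $B(0,L_n)$, and whose tensor bounds and Korn–Sobolev constant are fixed.

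If $L_n$ is large, Lemma 4.2 holds in every host, with doubled error bounds. Indeed, cutting off the Green matrix of the chain between the radii $L_n/2$ and $L_n$ leaves a residual load whose dual norm tends to zero as $L_n\to\infty$. By local regularity, the response to this load tends to zero uniformly on the patches. We fix such an $L_n$.

### 4.2 The threshold property

**Proposition 4.3 (Amplifier)** *Let $S\ge1/\varepsilon$ and $\delta>0$, and let $n=2m$ with $m$ sufficiently large. In a host, let $r$ be a measure of finite energy on the patches, and let $b$ be continuous on them. Suppose that $r$ and $d=Gr+b$ satisfy (2.2) on the patches.*

*(i) The mass of $r_N$ is at most $C_n\sup(b_N)_-$. In particular $r=0$ if $b_N\ge0$.*

*(ii) Suppose that $|b_N|\le2$ and $|b_T/\mu-Se_1|\le\varepsilon S$ on all patches, and that $b_N\le-\delta$ on $P_1,\dots,P_m$. Then $r_N(P_n)\ge S\lambda^n/c$.*

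*Proof.* In this proof $C$ denotes universal constants. Set
$$J_j=c\lambda^{-j}r_N(P_j),\qquad\tau_j=-\frac{c}{\mu}\lambda^{-j}r_T(P_j),\qquad T_j=\tau_j\cdot e_1,\qquad E_j=\sum_i\varepsilon^{\max(1,|i-j|)}J_i,$$
with $J_0=T_0=0$. Note that $|\tau_j|\le J_j$.

Let $U_j$ be the normal component of $M^{-1}G_\nu(r|_{P_j})$. Since $\mu\beta\le1/2$, (3.1) shows that $U_j\ge0$ and that the tangential component is at most $C\mu U_j$. For $M$ large, the mean of $U_j$ on $P_j$ is at most $\varepsilon J_j$. Lemma 4.2 and the relation $\mu=\Gamma\lambda c$ give, quasi-everywhere on $P_j$,
$$|d_N-b_N-U_j-J_j+\Gamma T_{j-1}|\le E_j, \tag{4.4}$$
$$\Big|\frac{d_T-b_T}{\mu}+\kappa\tau_j-\frac1c\sum_{i>j}T_ie_1\Big|\le CU_j+E_j+\frac\varepsilon c\sum_{i>j}J_i. \tag{4.5}$$
To check (4.4), consider the coefficient of $J_i$ in the error. It is $O(\Gamma\eta')$ for $|i-j|\le1$. Otherwise it is at most $\Gamma\lambda(C_*/\lambda)^{|i-j|}$, with $C_*$ depending on the element. Both bounds are small enough by the choice of $\eta$ and $\lambda$. Estimate (4.5) follows in the same way from $\mathcal G^\top F=(F_3-F_1)e_1$.

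Average (4.4) over $P_j$ and use $d_N\ge0$. Then use (4.4) where $d_N=0$. We get
$$J_j\ge\Gamma T_{j-1}-\sup_{P_j}b_N-2E_j, \tag{4.6}$$
$$J_j+U_j\le\Gamma T_{j-1}-b_N+E_j\qquad r_N\text{-a.e. on }P_j. \tag{4.7}$$
In particular $J_j\le\Gamma J_{j-1}+E_j+\sup(b_N)_-$ for all $j$. Thus $X=\max_j(4\Gamma)^{-j}J_j$ satisfies $X\le X/2+\sup(b_N)_-$, which proves (i).

Assume now the hypotheses of (ii), and set
$$a_j=S+\frac1c\sum_{i>j}T_i,\qquad\alpha_j=S+\frac1c\sum_{i>j}J_i .$$
By (4.6) and (4.7), $U_j\le3E_j+4$ holds $r_N$-a.e. Hence (4.5) gives, $r_N$-a.e. on $P_j$,
$$|d_T/\mu-(a_je_1-\kappa\tau_j)|\le\omega_j:=C(E_j+\varepsilon\alpha_j).$$
The friction law then yields $\xi\cdot(a_je_1-\kappa\tau_j)\ge|a_je_1-\kappa\tau_j|-2\omega_j$. Integrating, we find
$$a_jT_j\ge\kappa|\tau_j|^2+J_j\big(|a_je_1-\kappa\tau_j|-2\omega_j\big). \tag{4.8}$$

*Step 1: an upper bound.* Fix $j$. Let $B_j=|a_j|+\varepsilon\alpha_j\ge1$ and $Y=\max_i2^{-|i-j|}J_i$. Since $1/c\le\varepsilon$, we have
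$$B_i+\omega_i\le C2^{|i-j|}(B_j+\varepsilon Y).$$
By (4.8), $\kappa|\tau_i|\le|a_i|+\sqrt{2\kappa\omega_iJ_i}$. Inserting this in (4.7) gives
$$Y\le C\big(B_j+\sqrt{B_jY}+\sqrt\varepsilon\,Y\big).$$
Therefore $Y\le KB_j$, for a universal $K\ge1$.

*Step 2: friction keeps its direction.* Let $c_1=c_0/(2K)$. We show by downward induction that
$$J_j\le2Ka_j,\qquad T_j\ge c_0\min(J_j,a_j)\ge c_1J_j. \tag{4.9}$$
If this holds for all larger indices, then $a_j\ge c_1\alpha_j$, and so $B_j\le2a_j$. Step 1 gives $J_j\le2Ka_j$ and $\omega_j\le C\varepsilon a_j$.

If $\kappa|\tau_j|\le a_j/2$, then (4.8) gives $T_j\ge J_j/4$. Otherwise it gives $T_j\ge a_j/(4\kappa)-4K\omega_j\ge a_j/(8\kappa)$. This proves (4.9). As a consequence, $S\le a_j\le a_{j-1}\le1.1\,a_j$.

*Step 3: amplification.* Let $\Phi_j=\min(J_j/a_j,1)$, so that $J_j\le2Ka_j\Phi_j$. For $\varepsilon$ small, (4.6) and (4.9) yield
$$\frac{J_{j+1}}{a_{j+1}}\ge8\Phi_j-\max_i2^{-|i-j|}\Phi_i-\frac1{a_{j+1}}\sup_{P_{j+1}}b_N. \tag{4.10}$$
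Thus $\Phi_j=1$ implies $\Phi_{j+1}=1$. Since $a_n=S$, it suffices to exclude the case in which every $\Phi_j$ is less than $1$.

In that case, let $X=\max_j2^{(m-j)_+}\Phi_j$. If the maximum is attained at some $j<m$, then (4.10) gives $8X\le3X$. If it is attained at some $j\ge m$, then $X\le1$. In both cases $J_j\le2^{-(m-j)_+}\,1.1^{2m}S$ for all $j$. Now (4.6) with $j=1$ gives
$$\delta\le J_1+2E_1\le CS\,(1.21/2)^m,$$
which is false for $m$ large. ∎

## 5 Non-existence of a solution

### 5.1 Construction of the data

Start from the tensor $A_\nu$ in $\Omega$, with bilinear form $a_\nu$. Its Green matrix $G_\Omega$ differs from $G_\nu$ by a smooth function near the origin. By (3.1), there are a small closed square $Q_0\subset\partial\Pi$ and constants $c',C'>0$ such that
$$\frac{c'F_N}{|x-y|}\le(G_\Omega(x,y)F)_N\le|G_\Omega(x,y)F|\le\frac{C'F_N}{|x-y|} \tag{5.1}$$
for $x,y\in Q_0$ and $|F_T|\le\mu F_N$. Put
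$$C''=C'(7/c'+1)+1,\qquad S=(C''+1)/\varepsilon,\qquad\delta_k=2^{-k-2},\qquad\theta_k=1-2\delta_k .$$
Let $n_k=2m_k$, with $m_k\ge k$, be given by Proposition 4.3 for $S$ and $\delta_k$.

We shall choose lengths $\ell_k$, dyadic fractions of the side of $Q_0$, that decrease very fast. Below, $C$ is independent of $k$, while $C_k$ may depend on $k$. Neither depends on the lengths.

**Cells.** Start with $\mathcal E_0=Q_0$. Divide $\mathcal E_{k-1}$ into squares of side $\ell_k$, the *cells of level $k$*. Obtain $\mathcal E_k$ by removing from each cell $Q$ the concentric open square of half-side $R_k=2^{-k-1}\ell_k$. Let $x_Q$ be the centre of $Q$, and let $\mathcal E=\bigcap_k\mathcal E_k$.

Since $\sum4^{-k}=1/3$, every cell satisfies $|\mathcal E\cap Q|\ge\frac23|Q|$. The half-balls $B(x_Q,R_k)$ are pairwise disjoint, and $\operatorname{dist}(x_Q,\mathcal E)\ge R_k$.

**Material and contact zone.** At the centre of each cell of level $k$, insert the part $B(0,L_{n_k})$ of the chain of length $n_k$, scaled by $\lambda^{-n_k}\ell_k^2$. This inclusion $B_Q$ has radius $t_k\le C_k\ell_k^2$, and we require $4t_k\le R_k$. The resulting field $A$ is a tensor, since all chains use the same element.

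Let $\Gamma_C$ be the union of the interiors of all patches. Its closure lies in the union of $\mathcal E$ and the patches.

**Gap and loads.** Let $\chi_Q$ be a radial cut-off of radius $4\lambda^{-m_k}\ell_k^2$, with values in $[0,1]$. We take it equal to $1$ on the first $m_k$ patches of $Q$ and to $0$ on the others. Set
$$g=3-\sum_k\ \sum_{Q\text{ of level }k}(1+\theta_k)\chi_Q .$$
The supports are disjoint, so $1\le g\le3$. There are $O(\ell_k^{-2})$ cells of level $k$, so $\|\nabla g\|_{L^2}^2\le C\sum_k\lambda^{-m_k}$. The series converges in $H^1$, and hence $g=3$ quasi-everywhere on $\mathcal E$.

Let $\zeta$ be a smooth cut-off, supported near the origin and equal to $1$ near $Q_0$ and all the inclusions. Define
$$u^0=\zeta(\mu Se_1-2e_3),\qquad f=a(u^0,\cdot).$$
The tensor is constant on the support of $e(u^0)$. Thus $f$ consists of a smooth body force and a smooth surface force, both vanishing near $\overline{\Gamma_C}$.

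### 5.2 Properties of a hypothetical solution

Suppose that $u$ solves (2.1). Let $z=u-u^0$ and $w=u^0+\zeta ge_3$. Then $r=a(z,\cdot)$, and $d=z+w$ near $Q_0$. There we have $w_T=\mu Se_1$. The normal component $w_N$ equals $-\theta_k$ on the first $m_k$ patches of a cell of level $k$. It equals $1$ on the other patches and quasi-everywhere on $\mathcal E$.

By (2.2), $r(z+w)\le0$, so $a(z,z)\le-r(w)$. Writing $|r_N|$ for the total mass, we obtain
$$\|z\|_V\le C,\qquad a(z,z)\le C|r_N|. \tag{5.2}$$

For a cell $Q$, let $r^Q$ be the restriction of $r$ to its patches. Let $\mathcal D_Q=\int|\nabla z|^2$, the integral being taken over the cube with base $Q$. Let $G^Q$ be the Green matrix of $\Omega$ with the single inclusion $B_Q$. After rescaling, this body is a host.

**Lemma 5.1 (Ambient displacement)** *If the $\ell_k$ are small enough, there are vectors $\bar z_Q$ such that, for every cell $Q$ of level $k$:*

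*(i) $z-G^Qr^Q$ is continuous on the patches of $Q$, and within $\delta_k$ of $\bar z_Q$ there;*

*(ii) $|Q|^{-1}\int_Q|z-\bar z_Q|^2\le C\mathcal D_Q/R_k$;*

*(iii) $|\bar z_Q-G_\Omega(r-r^Q)(x_Q)|\le1/4$.*

*Moreover $|z-G_\Omega r|\le1/4$ quasi-everywhere on $\mathcal E$.*

*Proof.* Define $p_Q\in V$ by
$$a_\nu(p_Q,\varphi)=-\int_{B_Q}(A-A_\nu)e(z):e(\varphi).$$
Then $z=G_\Omega r+\sum_Qp_Q$ in $V$. Put $z_Q=G_\Omega r^Q+p_Q$. The field $h_Q=z-z_Q$ is an $A_\nu$-solution in $B(x_Q,R_k)$, and we set $\bar z_Q=h_Q(x_Q)$.

We have $r^Q(\varphi)=a(z,\chi\varphi)$ for a cut-off $\chi$ at scale $R_k$. Hence $\|z_Q\|_V\le C\mathcal D_Q^{1/2}$, and $|\nabla h_Q|\le CR_k^{-3/2}\mathcal D_Q^{1/2}$ on $B(x_Q,R_k/2)$.

The field $z_Q-G^Qr^Q$ is the correction of $h_Q$ by the inclusion. By Lemma 3.1 and (5.2), the error in (i) is at most $C_kt_kR_k^{-3/2}\le C_k\ell_k^{1/2}$.

By Sobolev's inequality, $\bar z_Q$ is within $C(\mathcal D_Q/R_k)^{1/2}$ of the mean of $z$ on $B(x_Q,R_k/2)$. So is the mean of $z$ on the cube. The trace inequality then gives (ii).

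For $x\in Q_0$ with $|x-x_Q|\ge R_k$, we have
$$|p_Q(x)|\le Ct_k^{3/2}\mathcal D_Q^{1/2}|x-x_Q|^{-2}.$$
By Cauchy–Schwarz, the sum over such cells of level $k$ is at most $Ct_k^{3/2}R_k^{-2}\le C_k\ell_k$, which we make smaller than $\delta_k$. Since $\sum\delta_k=1/4$, the last two assertions follow. ∎

**Lemma 5.2 (Switching rules)** *If the $\ell_k$ are small enough, then $r=\sum_Qr^Q$, and for every cell $Q$ of level $k$:*

*(i) $|r^Q_N|\le C_k\ell_k^2$;*

*(ii) if $(\bar z_Q)_N\ge1-\delta_k$, then $r^Q=0$;*

*(iii) if $(\bar z_Q)_N\le1-4\delta_k$, then $|r^Q_N|\ge S\ell_k^2/c$.*

*Proof.* By (5.1) and Lemma 5.1, $z_N\ge-1/4$ quasi-everywhere on $\mathcal E$. Hence $d_N\ge3/4$ there, and $r$ does not charge $\mathcal E$. For the same reason, $(\bar z_Q)_N\ge-1/4$.

Apply Proposition 4.3 in the cell $Q$, with $b=z+w-G^Qr^Q$. When lengths are rescaled and displacements are kept, forces scale like lengths. We always have $b_N\ge-2$, and we have $b_N\ge0$ under the assumption of (ii). This proves (i) and (ii).

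For (iii), we need to control the slip. Let
$$\mathcal U_Q=\int\frac{d(r_N-r_N^Q)(y)}{|x_Q-y|},$$
and call $Q$ *active* if $r^Q\ne0$. For an active cell, (ii), (5.1) and Lemma 5.1(iii) give $\mathcal U_Q\le5/(4c')$.

Now let $Q$ be arbitrary. If no other cell is active, then $\mathcal U_Q=0$. Otherwise choose an active cell $Q'\ne Q$, of level $k'$, whose centre is nearest to $x_Q$ within a factor $2$. Every point $y$ in a patch of a third active cell satisfies $|x_{Q'}-y|\le5|x_Q-y|$. The cell $Q'$ itself contributes at most $2C_{k'}\ell_{k'}^2/R_{k'}\le1$. Thus
$$\mathcal U_Q\le5\,\mathcal U_{Q'}+1\le7/c'+1,$$
and so $|\bar z_Q|\le C''$.

It follows that $|b_T/\mu-Se_1|\le\varepsilon S$. Under the assumption of (iii), we also have $|b_N|\le2$ on all patches and $b_N\le-\delta_k$ on the first $m_k$. Proposition 4.3(ii) concludes the proof. ∎

**Theorem 5.3 (Main result)** *Let $\Omega$ and $\Gamma_D$ be as in §2.1, and let $\mu>0$. There exist*

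- *a bounded, measurable, symmetric and uniformly positive definite elasticity tensor $A$,*
- *a contact zone $\Gamma_C$ that is a countable union of disjoint open discs in the flat part of $\partial\Omega$,*
- *a gap $g\in H^1(\Omega)$, constant on each disc, with $1\le g\le3$,*
- *smooth body and surface forces,*

*for which problem (2.1) has no solution.*

*Proof.* First take the value of $\mu$ fixed in §4.1, with the data of §5.1, and suppose that a solution exists.

By Lemma 5.2(iii), the cells of level $k$ with $(\bar z_Q)_N\le1-4\delta_k$ have total area at most $c/S$ times the normal force carried by level $k$. This area tends to zero, because $r_N$ is finite. By Lemma 5.1(ii),
$$\sum_{Q\text{ of level }k}\int_Q|z-\bar z_Q|^2\le C2^k\ell_k\to0.$$
The cells of each level cover $\mathcal E$. Hence
$$z_N\ge1\quad\text{a.e. on }\mathcal E. \tag{5.3}$$

Let $Q$ be an active cell of level $k$. By (5.3) and Lemma 5.2(ii), we have $|z-\bar z_Q|\ge\delta_k$ on at least two thirds of $Q$. Lemma 5.1(ii) then gives $\delta_k^2R_k\le C\mathcal D_Q$. Together with Lemma 5.2(i), this yields
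$$|r_N^Q|\le C_k\ell_k\,\mathcal D_Q .$$
Sum over all cells and use (5.2):
$$a(z,z)\le\Big(\sum_kC_k\ell_k\Big)\,a(z,z).$$
None of the constants depends on the solution or on the lengths. We may therefore have chosen the $\ell_k$ so that the sum is less than $1$. Then $z=0$, which contradicts (5.3).

To reach any other friction coefficient, let $L=\operatorname{diag}(1,1,t)$, and set $x'=Lx$ and $u'(x')=tL^{-1}u(x)$. Then $e(u')=tL^{-1}e(u)L^{-1}$, so the energy is again that of an elasticity tensor. We have $u'_N=u_N$ and $u'_T=tu_T$. Problem (2.1) therefore becomes the same problem with the same gap values and with coefficient $\mu/t$. It remains to carry out the construction in $L^{-1}\Omega$. ∎

## 6 Comments on the assumptions

**Discretization hides the obstruction.** Discretize the example by conforming finite elements, and impose Coulomb's law at finitely many nodes of $\Gamma_C$. The result has the form (1.1), with $M$ positive definite and $w^i=g(x^i)e_3$. Each $w^i$ is interior to the dual friction cone, so the criterion of [ACLM11] holds with $v=0$. Every such discrete problem is solvable, although the continuous problem is not.

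**Friction is responsible.** With the same body, contact zone, gap and loads, the frictionless problem minimizes a coercive, strictly convex functional on a nonempty closed convex set. It has a unique solution, and so does the Tresca problem with any bounded nonnegative threshold.

**Relation to the existence theorems.** There is no conflict with [NJH80, Jar83, EJ98] or with [BI23]. The former require regular data and a friction coefficient that is small in terms of the moduli, and the latter is two-dimensional. In Theorem 5.3 the moduli are chosen after $\mu$, and we give no useful bound on their contrast.

## Conclusion

For bounded measurable moduli and a relatively open contact zone, the three-dimensional Signorini–Coulomb problem can be unsolvable, even though it is coercive and satisfies the kinematic criterion. The finite number of contacts is therefore an essential assumption of the discrete existence theory. An existence theorem for the continuum must use more information on the material or on the contact zone.

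Our construction uses both discontinuous moduli and infinitely many contact patches. Whether either feature can be removed remains open.
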